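\documentclass[times,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Gevrey generators and the complexity of the distribution\\ of the largest eigenvalue of an elliptical Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this study, we ask for which generators the distribution function of the largest eigenvalue of a real elliptical Wishart matrix can be evaluated in polynomial time. Time is measured against the dimension, the degrees of freedom, the length of the data and the number of correct digits. We give such an algorithm for the matrix-variate $t$ and Kotz-type models and for efficiently computable Gevrey generators. It applies to every scale matrix, in the singular and non-singular cases. In contrast, we prove that the problem is \#P-hard for the bounded Pearson type II, truncated normal and Huber generators, and even for an explicit $C^\infty$ generator. We also classify the efficiently computable piecewise Gevrey generators, which are bounded, decrease rapidly and have finitely many break points. Under an almost-everywhere form of the counting exponential time hypothesis, such a generator admits a polynomial-time algorithm if and only if it has no break point.
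\end{abstract}
\end{frontmatter}

\section{Introduction}
Under normality, the distribution function of the largest eigenvalue of a Wishart matrix is given by a hypergeometric function of a matrix argument; see Constantine~\cite{C1963} and Sugiyama~\cite{S1967}. An elliptical model replaces the exponential in the normal density by a generator $h$. Caro-Lopera et al.~\cite{C2016} extended the classical formula to this model, and Shinozaki, Shimizu and Hashiguchi~\cite{SSH} obtained a formula that includes singular matrices. These formulas combine the Taylor coefficients of $h$ with zonal polynomials. The latter authors examined convergence and evaluated their series in dimension three under the $t$ and Kotz-type models.

Evaluation in higher dimensions is the main obstacle to using such formulas. The algorithm of Koev and Edelman~\cite{KE} runs through a set of partitions whose size is superpolynomial when the matrix sizes and the truncation degree grow together. The holonomic gradient method of Hashiguchi et al.~\cite{HNTT} uses a system of rank $2^m$ in dimension $m$. For normal data with identity covariance, Chiani~\cite{Ch} gave an efficient Pfaffian formula. For normal data with general covariance, Wirtz, Kieburg and Guhr~\cite{WKG} found an integral free of zonal polynomials, and they studied doubly degenerate spectra in~\cite{WKG2}. None of these results tells us how the cost depends on $h$.

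In this study, we show that the cost is governed by the Gevrey regularity of $h$. Consider the problem of computing $b$ binary digits of the distribution function, for a piecewise Gevrey generator as defined in Section~\ref{sec:gen}. We prove the following.
\begin{enumerate}
\item If $h$ is efficiently computable and has no break point, the problem is solvable in polynomial time. The same holds under the $t$ and Kotz-type models.
\item If the first break point is a jump of some derivative between analytic pieces, or is of Pearson type II, the problem is \#P-hard. No complexity hypothesis is needed for this statement.
\item Under the hypothesis (H) of Section~\ref{sec:hard}, every break point rules out polynomial time. For an efficiently computable $h$ with one break point, the running time is bounded above and below, up to polynomial transformations, by a single function $\Xi_h$ that measures the Fourier decay of $h$.
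\end{enumerate}
The dividing line is neither analyticity nor smoothness. Both $\exp\{-1/(1-t)\}$ and $\exp\{-\log^2(1-t)\}$, extended by zero to $t\ge1$, are $C^\infty$ and not analytic. The first gives a polynomial-time problem and the second a \#P-hard one. The lower bounds concern evaluation to many digits, which an efficient exact formula would provide. They do not prevent estimating a few digits by simulation.

Two earlier ideas lie behind the proofs. Dyer and Frieze~\cite{DF} used subset sums to prove that the volume of a cube cut by a half-space is \#P-hard. Here the subset sums are critical values of a function on a Stiefel manifold, and they must be recovered through the smoothing caused by $h$. The computational benefit of Gevrey regularity in one variable is known; see Kawamura et al.~\cite{KMRZ}. Friedman~\cite{Fr} showed that integration can be \#P-hard by encoding a counting problem in the integrand. In our reduction the generator is prescribed, and the counting problem is encoded in the population eigenvalues.

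In Section~\ref{sec:gen}, we define the class of generators and the function $\Xi_h$. The algorithm is given in Section~\ref{sec:alg}. Section~\ref{sec:hard} contains the lower bounds and the classification. In Section~\ref{sec:ex}, we apply the results to particular models.

\section{Piecewise Gevrey generators and the bandwidth $\Xi_h$}\label{sec:gen}
Let $h:(0,\infty)\to[0,\infty)$, $d=mn/2$ and $\mu_a=\int_0^\infty t^{a-1}h(t)\,dt$, and suppose that $0<\mu_d<\infty$. Let the real $m\times n$ matrix $X$ have the density
\begin{align}\label{eq:dens}
\frac{\Gamma(d)}{\pi^d\mu_d|\Sigma|^{n/2}}\,h(\tr\Sigma^{-1}XX^\top),\qquad \Sigma>0.
\end{align}
The elliptical Wishart matrix $W=XX^\top$ is singular when $n<m$. We write $\ell_1$ for its largest eigenvalue. By invariance we may take $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_m)$.

The problem $\LE(h)$ has as input the integers $n$ and $b$ in unary, and positive rationals $\sigma_1,\dots,\sigma_m,x$ in binary. The output is a rational within $2^{-b}$ of $\Pr(\ell_1<x)$. We denote the input length by $L$. Algorithms are deterministic, time means the number of bit operations, and hardness refers to polynomial-time Turing reductions. When a function with a known derivative bound is needed at an irrational point, we evaluate it at a nearby rational point. The letter $C$ denotes positive constants that depend at most on $h$ and may change from line to line.

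Put $\gamma_j=(j+2)^{j+1}$. A function $f$ is \emph{Gevrey} on an interval if $|f^{(j)}|\le\gamma_j^s$ there for some $s$ and all $j\ge0$. This is the union of the usual Gevrey classes of all orders. We fix a Gevrey function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

Write $H(u)=h(e^u)$. We call $h$ \emph{piecewise Gevrey} if there are a finite set $\mathcal B$ of positive rationals and an integer $s\ge1$ such that $H$ is smooth outside $\log\mathcal B$ and
\begin{align}\label{eq:pg}
|H^{(j)}(u)|\le\gamma_j^s\,\min\{1,\mathrm{dist}(u,\log\mathcal B)\}^{-j}\exp(-e^{u/s}),\qquad j\ge0.
\end{align}
A point $t\in\mathcal B$ is a \emph{break point} if no choice of the value $h(t)$ makes $H$ Gevrey near $\log t$. The other points can be removed from $\mathcal B$ by increasing $s$, and we do so. If there is no break point, we call $h$ a \emph{Gevrey generator}. We call $h$ \emph{efficiently computable} if $b$ digits of $H(u)$, for rational $u\notin\log\mathcal B$, can be found in time polynomial in $b$, $|u|$ and the length of $u$.

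By Cauchy's estimate, \eqref{eq:pg} holds if $H$ extends holomorphically to a disc about each $u\notin\log\mathcal B$, with radius proportional to $\min\{1,\mathrm{dist}(u,\log\mathcal B)\}$ and with modulus at most $C\exp(-e^{u/C})$. Note also that \eqref{eq:pg} and $\mu_d>0$ give
\begin{align}\label{eq:mu}
|\log\mu_a|\le C(a+1)\log(a+2),\qquad a\ge1/4.
\end{align}

Let $\widehat f(\xi)=\int f(u)e^{-\ii\xi u}du$. The next lemma collects standard facts; compare~\cite{KMRZ}.

\begin{lemma}\label{lem:quad}
Fix an integer $s\ge1$, and let $B$ and $b$ be positive integers.
\begin{enumerate}
\item[(a)] In time polynomial in $B$ and $b$, one can list rational nodes in $[0,1]$ with the following properties. Let $f:[0,1]\to\mathbb C$ satisfy $|f^{(j)}|\le2^B\gamma_j^sB^j$ for all $j$. From polynomially many digits of $f$ at the nodes, one can compute in polynomial time a piecewise polynomial within $2^{-b}$ of $f$. Moreover, if $\max|f|\ge2^{-b}$, then $|f|\ge2^{-B-2b-3}$ at some node.
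\item[(b)] If $\|f^{(j)}\|_{L^1(\mathbb R)}\le A\gamma_j^s\lambda^j$ for all $j$, then $|\widehat f(\xi)|\le C_sA\exp\{-(|\xi|/\lambda)^{1/C_s}\}$, where $C_s$ depends only on $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), put $q=B+b+2$ and divide $[0,1]$ into $2B(q+2)^{2s}$ equal parts. On each part, interpolate at $q$ equally spaced nodes including the endpoints. Since $\gamma_q\le(q+2)^{2q}$, the error is at most $2^{B-q}=2^{-b-2}$. The moduli of the Lagrange basis polynomials sum to at most $2^q$, and both claims follow.

For (b), we have $|\widehat f(\xi)|\le A\gamma_j^s(\lambda/|\xi|)^j$. For large $|\xi|/\lambda$, take the largest $j$ with $(j+2)^{2s}\le|\xi|/(e\lambda)$. Otherwise take $j=0$.
\end{proof}

A polynomial times $e^{-\ii\xi u}$ can be integrated in closed form. Thus (a) also evaluates $\int_0^1f(u)e^{-\ii\xi u}du$ in time polynomial in $B$, $b$ and the \emph{length} of the rational $\xi$.

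Suppose that $h$ has a break point. A rational rescaling of the argument of $h$ only rescales $\Sigma$, so we always assume that the smallest break point is $t=1$. Fix a rational $u_0\in(0,1]$ such that $(0,2u_0]$ contains no point of $\log\mathcal B$, and put $H_0(u)=\chi(u/u_0)H(u)$. Then
\begin{align}\label{eq:H0}
|u^jH_0^{(j)}(u)|\le\gamma_j^C,\qquad u\ne0.
\end{align}
We define the \emph{bandwidth} of $h$ by
\[
\Xi_h(k)=\sup\{\xi\ge0:|\widehat H_0(\xi)|\ge2^{-k}\},\qquad k=1,2,\dots,
\]
with $\sup\emptyset=0$. For a Gevrey generator we put $\Xi_h=0$.

\begin{lemma}\label{lem:band}
Let $h$ be piecewise Gevrey with a break point.
\begin{enumerate}
\item[(a)] We have $|\widehat H_0(\xi)|\le C|\xi|^{-1/2}$, and hence $\Xi_h(k)\le C4^k$.
\item[(b)] The function $\Xi_h$ is not bounded by any polynomial.
\item[(c)] In time polynomial in $k$, one can list a set $\mathcal G_k$ of rationals in $[1,\infty)$ with the following property. If $\Xi_h(k)\ge1$, then some $\xi\in\mathcal G_k$ satisfies $\xi\ge\Xi_h(k)/2$ and $|\widehat H_0(\xi)|\ge2^{-2k-4}$.
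\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $|\xi|\ge1$. Bound the integral over $|u|\le|\xi|^{-1/2}$ directly, and integrate the rest by parts once, using \eqref{eq:H0}.

If $\Xi_h(k)<k^a$ for all large $k$, then $|\widehat H_0(\xi)|\le2^{1-|\xi|^{1/a}}$ for large $|\xi|$. By Fourier inversion, $H_0$ agrees outside $0$ with a Gevrey function. This contradiction proves (b).

For (c), note that $u^jH_0(u)$ has a weak derivative of order $j$ bounded by $\gamma_j^C$. Hence $|\xi^j\widehat H_0^{(j)}(\xi)|\le\gamma_j^C$. Apply Lemma~\ref{lem:quad}(a), with $B=1$ and $b=k$, to $v\mapsto\widehat H_0(2^i(1+v))$ for $0\le i\le2k+C$. Let $\mathcal G_k$ consist of the frequencies corresponding to the nodes. The supremum $\Xi_h(k)$ is attained, so the dyadic interval containing it supplies the required node.
\end{proof}

\section{Computation of the distribution of the largest eigenvalue}\label{sec:alg}
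We first need the normal case $h(t)=e^{-t/2}$. The integral in the following proof is, up to scaling, formula (16) of Wirtz, Kieburg and Guhr~\cite{WKG}, and the passage to a Pfaffian is due to de Bruijn~\cite{dB}. We give the details because we need estimates that are uniform in $\Sigma$. Here $\Gamma_n$ denotes the multivariate gamma function.

\begin{lemma}\label{lem:normal}
The problem $\LE(e^{-t/2})$ can be solved in polynomial time.
\end{lemma}
\begin{proof}
We have $\Pr(\ell_1<x)=\Pr(S<I_n)$, where $S=X^\top X/x$ and
\[
\E e^{-\tr ZS}=\prod_{i=1}^m|I_n+2\sigma_iZ/x|^{-1/2}.
\]
Let $G$ be a symmetric Gaussian matrix with $\E e^{\tr ZG}=e^{\tr Z^2}$. For symmetric $Y$ and $\epsilon>0$, put $F_\epsilon(Y)=\Pr(Y>\sqrt\epsilon\,G)$. Its Laplace transform is
\[
\Gamma_n((n+1)/2)\,|Z|^{-(n+1)/2}e^{\epsilon\tr Z^2},
\]
which is absolutely integrable on $\mathrm{Re}\,Z=I_n$. We invert it, put $Y=I_n-S$, take expectations and pass to the eigenvalues of $Z$. With the Jacobian of the spectral decomposition (Muirhead~\cite[Section 3.2]{Mu}), this gives
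\[
\E F_\epsilon(I_n-S)=K_n\int_{z_1\prec\cdots\prec z_n}\prod_{j<k}(z_k-z_j)\prod_{j=1}^n\omega(z_j)e^{\epsilon z_j^2}dz_j.
\]
Here $\prec$ is the upward order on the line $\mathrm{Re}\,z=1$, and, with principal branches,
\[
\omega(z)=e^zz^{-(n+1)/2}\prod_{i=1}^m(1+2\sigma_iz/x)^{-1/2},\qquad
K_n=\frac{2^{n(n-1)/2}\pi^{n^2/2}\Gamma_n((n+1)/2)}{(2\pi\ii)^{n(n+1)/2}\Gamma_n(n/2)}.
\]

Put $\omega_j(z)=z^{j-1}\omega(z)e^{\epsilon z^2}$. By de Bruijn's identity, the integral is the Pfaffian of the skew-symmetric matrix $D$ with
\[
D_{jk}=\int_{z\prec z'}\{\omega_j(z)\omega_k(z')-\omega_k(z)\omega_j(z')\}\,dz\,dz',\qquad 1\le j,k\le n,
\]
bordered by $D_{j,n+1}=\int\omega_j(z)dz$ when $n$ is odd.

For $z=1+ve^{\pm\ii\theta}$ with $v\ge0$ and $\pi/2\le\theta\le2\pi/3$, we have $\mathrm{Re}\,z\le1$ and $\mathrm{Re}\,z^2\le1-v^2/2$. Cauchy's theorem therefore moves these iterated integrals to the contour $\mathcal C=\{1+ve^{\pm2\pi\ii/3}:v\ge0\}$. Every $z$ within $1/4$ of a point of $\mathcal C$ satisfies $|z|\ge1/2$ and $|\arg z|\le5\pi/6$. Hence $|1+\lambda z|\ge1/2$ for all $\lambda\ge0$, and
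\begin{align}\label{eq:omega}
|\omega(z)|\le2^{m+n+3}e^{-v/2},
\end{align}
where $v$ is the parameter of that point. We may now let $\epsilon\to0$ by dominated convergence. Thus $\Pr(\ell_1<x)=|K_n|\,|\det D|^{1/2}$, with $D$ evaluated on $\mathcal C$ at $\epsilon=0$.

By \eqref{eq:omega}, the contour can be truncated at polynomial length, and Cauchy's estimate allows us to apply Lemma~\ref{lem:quad}(a) to each $\omega_j$ on each ray. The iterated integrals of the resulting piecewise polynomials are explicit. Finally, $|K_n|$ and the entries of $D$ are at most $2^{L^C}$ in modulus, so polynomially many digits of them suffice.
\end{proof}

For a general generator, put $T=\tr\Sigma^{-1}W$ and $\varphi(\xi)=\E T^{-\ii\xi}$. Thus $\varphi$ is the Fourier transform of the density $e^{du}H(u)/\mu_d$ of $\log T$. In the normal case it is $\varphi_0(\xi)=2^{-\ii\xi}\Gamma(d-\ii\xi)/\Gamma(d)$. We shall use
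\begin{align}\label{eq:gamma}
\left|\frac{\Gamma(a+\ii\xi)}{\Gamma(a)}\right|^2=\prod_{j\ge0}\left(1+\frac{\xi^2}{(a+j)^2}\right)^{-1}\le2^{a-|\xi|},\qquad a>0.
\end{align}
The product increases with $a$ and equals $1/\cosh\pi\xi$ at $a=1/2$. In particular, $|\varphi_0(\xi)|\ge e^{-\pi|\xi|/2}$.

\begin{theorem}\label{thm:alg}
Let $h$ be any generator, possibly depending on $m$ and $n$. Suppose that we are given an oracle for $\varphi$ and positive integers $B$ and $K$ such that
\begin{align}\label{eq:BK}
\E e^{|\log T|/B}\le2^B,\qquad\int_{|\xi|>K}\frac{|\varphi(\xi)|}{|\xi|}\,d\xi\le2^{-b-2}.
\end{align}
Then, for all $m$, $n$ and $\Sigma$, one can compute $\Pr(\ell_1<x)$ within $2^{-b}$ in time polynomial in $L$, $B$ and $K$.
\end{theorem}
\begin{proof}
Rescale and reorder so that $\sigma_1=\max_i\sigma_i=1$. In polar coordinates, $X=T^{1/2}\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere of $\mathbb R^{m\times n}$ and independent of $T$. Therefore $\ell_1=TV$, where $V$ is independent of $T$ and its law does not depend on $h$. We have $U_{11}^2\le V\le1$ and $\E|U_{11}|^{-1/2}\le Cd^{1/4}$. Hence
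\begin{align}\label{eq:tail}
\E e^{|\log\ell_1|/(4B)}\le Cd^{1/4}2^B.
\end{align}
Let $\mathcal M(\xi)=\E\ell_1^{-\ii\xi}$, and let $\mathcal M_0$ be the same function in the normal case. Then
\[
\mathcal M=\varphi\,\mathcal M_0/\varphi_0,\qquad|\mathcal M|\le|\varphi|,\qquad|\mathcal M_0|\le|\varphi_0|.
\]

Let $F_0$ be the distribution function of $\log\ell_1$ in the normal case. Lemma~\ref{lem:normal} evaluates $F_0$, and Fourier inversion with \eqref{eq:gamma} gives $|F_0^{(j)}|\le2^dC^{j+1}j!$. To evaluate $\mathcal M_0(\xi)=\int e^{-\ii\xi u}dF_0(u)$, we truncate by the normal case of \eqref{eq:tail}, integrate by parts and apply Lemma~\ref{lem:quad}(a). For $|\xi|\le K$, division by $\varphi_0(\xi)$ loses only $O(K)$ digits. Thus $\mathcal M$ can be evaluated on $[-K,K]$ in polynomial time.

By \eqref{eq:tail}, we can choose $v_0<\log x$ of polynomial magnitude with $\Pr(\log\ell_1\le v_0)\le2^{-b-2}$. L\'evy's inversion formula reads
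\[
\Pr(v_0<\log\ell_1<\log x)=\frac1{2\pi}\int_{\mathbb R}\mathcal M(\xi)\int_{v_0}^{\log x}e^{\ii\xi v}dv\,d\xi.
\]
By \eqref{eq:BK}, the part $|\xi|>K$ contributes at most $2^{-b-2}$. The $j$th derivative of the outer integrand is bounded by $\int_{v_0}^{\log x}\E|v-\log\ell_1|^jdv$. By \eqref{eq:tail}, this is at most $2^{B'}j!(B')^j$ for some $B'$ polynomial in $L$ and $B$. Lemma~\ref{lem:quad}(a) now evaluates the integral over $[-K,K]$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $h$ be efficiently computable and piecewise Gevrey, with at most one break point. Then $\LE(h)$ can be solved in time $\{L+\Xi_h(L^C)\}^C$. In particular, it can be solved in polynomial time if $h$ has no break point.
\end{theorem}
\begin{proof}
Put $H_0=0$ if there is no break point. By \eqref{eq:mu}, the first condition in \eqref{eq:BK} holds with $B=L^C$. To evaluate $\varphi$ in polynomial time, discard the tails of its defining integral and an exponentially small neighbourhood of $0$. Then apply Lemma~\ref{lem:quad}(a) on dyadic intervals in $|u|\le1$ and on unit intervals elsewhere. The same method evaluates $\widehat H_0$.

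It remains to find $K$. The density of $\log T$ is $p_1H_0+p_2$, where
\[
p_1(u)=\chi(u/2)e^{du}/\mu_d,\qquad p_2(u)=e^{du}\{H(u)-H_0(u)\}/\mu_d.
\]
By Lemma~\ref{lem:quad}(b), both $|\widehat p_1(\xi)|$ and $|\widehat p_2(\xi)|$ are at most $2^{L^C}\exp\{-(|\xi|/L^C)^{1/C}\}$. For $|\zeta|>\Xi_h(k)$, Lemma~\ref{lem:band}(a) gives $|\widehat H_0(\zeta)|\le C2^{-k/2}|\zeta|^{-1/4}$. We split the convolution $\widehat p_1*\widehat H_0$ according to whether the argument of $\widehat p_1$ exceeds $|\xi|/2$ in modulus. This yields
\[
|\varphi(\xi)|\le2^{L^C}\Bigl[2^{-k/2}|\xi|^{-1/4}+\exp\{-(|\xi|/L^C)^{1/C}\}\Bigr],\qquad|\xi|>2\Xi_h(k).
\]
Thus \eqref{eq:BK} holds whenever $K\ge2\Xi_h(k)+k$, where $k$ is a sufficiently large fixed power of $L$.

If there is no break point, take $K=k$. Otherwise evaluate $\widehat H_0$ within $2^{-2k-6}$ on $\mathcal G_k$. Let $\xi_1$ be the largest node at which the computed modulus is at least $2^{-2k-5}$, or $1$ if there is no such node. Then $\Xi_h(k)/2\le\xi_1\le1+\Xi_h(2k+6)$. We take $K=\lceil4\xi_1\rceil+k$ and apply Theorem~\ref{thm:alg}.
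\end{proof}

\section{Hardness for a singular elliptical Wishart matrix}\label{sec:hard}
Put $M=m+n+1$, and let $Q$ be uniform on the Stiefel manifold $V_{n,M}$ of $M\times n$ matrices with orthonormal columns. We use the following fact (Eaton~\cite[Chapter 7]{Ea}). For $k\le M-n$, the matrix $Z$ formed by $k$ given rows of $Q$ has the density
\begin{align}\label{eq:corner}
\frac{\Gamma_n(M/2)}{\pi^{kn/2}\Gamma_n((M-k)/2)}\,|I_n-Z^\top Z|^{(M-k-n-1)/2},\qquad Z^\top Z<I_n.
\end{align}
Let $a_i=1/\sigma_i$ for $i\le m$ and $a_i=0$ for $m<i\le M$. For $S\subset\{1,\dots,m\}$, write
\[
P=QQ^\top,\qquad f=\sum_{i=1}^Ma_iP_{ii},\qquad a_S=\sum_{i\in S}a_i,\qquad e_S=n-\sum_{i\in S}P_{ii}.
\]
Complements of $S$ are taken in $\{1,\dots,M\}$, and $\|\cdot\|$ is the Frobenius norm.

\begin{lemma}\label{lem:stiefel}
For every generator,
\begin{align}\label{eq:rep}
\Pr(\ell_1<x)=A_{m,n}|x\Sigma^{-1}|^{n/2}\,\E h(xf),\qquad A_{m,n}=\frac{\Gamma(d)\Gamma_n((n+1)/2)}{\mu_d\Gamma_n(M/2)}.
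\end{align}
If $|S|=n$, there is a random matrix $Z=(Z_{ji})_{j\notin S,\,i\in S}$, with the density \eqref{eq:corner} for $k=m+1$, such that
\begin{align}\label{eq:morse}
f=a_S+\sum_{i\in S}\sum_{j\notin S}(a_j-a_i)Z_{ji}^2,\qquad e_S=\|Z\|^2.
\end{align}
\end{lemma}
\begin{proof}
For $k=m$, the density \eqref{eq:corner} is constant. Integrating \eqref{eq:dens} over $X^\top X<xI_n$ with $X=\sqrt x\,Z$ therefore gives \eqref{eq:rep}.

Next, divide the rows of $Q$ into the blocks $Q_S$ and $Q_{S^c}$. Write $Q_S=(Q_SQ_S^\top)^{1/2}O$ with $O$ orthogonal, and put $Z=Q_{S^c}O^\top$. By invariance under orthogonal transformations of the rows in $S$, the matrix $O$ is independent of $Q_{S^c}$. Hence $Z$ has the same law as $Q_{S^c}$. The two diagonal blocks of $P$ are $I_n-Z^\top Z$ and $ZZ^\top$, which gives \eqref{eq:morse}.
\end{proof}

When $h$ equals its Maclaurin series, termwise integration in \eqref{eq:rep} gives the ${}_1P_1$ series of~\cite{SSH}. We use \eqref{eq:morse} instead, to study the density of $f$ near a subset sum $a_S$.

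An \emph{instance of size $N$} consists of integers $w_0,\dots,w_N\in[0,2^N)$. Its \emph{count} $\mathcal N$ is the number of $e\in\{0,1\}^N$ with $\sum_le_lw_l=w_0$. The standard reduction from 3-CNF formulas, with slack digits $1$ and $2$ and clause target $4$, preserves the number of solutions~\cite[Section 34.5.5]{CLRS}. After padding with weights larger than $w_0$, it sends a formula with $N'$ clauses to an instance of size $16N'$. In particular, computing $\mathcal N$ is \#P-hard~\cite{Va}. Below, $N$ is assumed to exceed a constant; smaller instances are solved by enumeration.

Given an instance, put $n=2N$, $m=2n$ and $\ep=2^{-10N}$. For $l\le N$ let $\bar l=l$. For $N<l\le n$ let $\bar l=l-N$ and $w_l=0$. Index $a_1,\dots,a_m$ by $(l,e)\in\{1,\dots,n\}\times\{0,1\}$, and define
\begin{align}
a_{(l,e)}&=1+\ep4^l+e\,(\ep^2+\ep^34^{\bar l}+\ep^4w_l),\label{eq:inst}\\
t_*&=n+\ep\sum_{l=1}^n4^l+\ep^2N+\ep^3\sum_{l=1}^N4^l+\ep^4w_0.\nonumber
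\end{align}
The numbers $a_{(l,e)}$ and $t_*/n$ lie in $[1,1+2^{-5N}]$. The $a_{(l,e)}$ increase in lexicographic order and differ from each other by at least $\ep^2$.

No carry occurs when $a_S$ is added in base $1/\ep$. Suppose that $a_S=t_*$. The coefficient of $\ep$ shows that $S$ contains exactly one element $(l,e_l)$ for each $l$. The coefficient of $\ep^3$ gives $e_l+e_{l+N}=1$, and that of $\ep^4$ gives $\sum_{l\le N}e_lw_l=w_0$. Conversely, these conditions imply $a_S=t_*$. Thus
\[
\mathcal S=\{S\subset\{1,\dots,m\}:a_S=t_*\}
\]
has exactly $\mathcal N$ members, each of cardinality $n$. Every other $S$ satisfies $|a_S-t_*|\ge\ep^4$.

For $S\in\mathcal S$, the quadratic form in \eqref{eq:morse} is nondegenerate and has $\binom n2+N=2N^2$ positive coefficients. Its signature is therefore $(2r_+,2r_-)$ for every $S\in\mathcal S$, where
\[
r_+=N^2,\qquad r=r_++r_-=N(4N+1).
\]
This common signature will prevent cancellation between solutions.

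We use two kinds of bounds for a function $F$ of one variable. They are required for all $j\ge0$, with $C$ independent of $N$ and of the instance:
\begin{align}
|F^{(j)}(u)|&\le2^{N^C}\gamma_j^C\ep^{-Cj},\tag{S}\\
|F^{(j)}(u)|&\le2^{N^C}\gamma_j^C|u|^{-j},\qquad u\ne0.\tag{C}
\end{align}
Each kind is preserved by the product of two functions. The bound (S) is also preserved by $r$ differentiations, because $\gamma_{j+r}\le(\gamma_j\gamma_r)^4$. On $|u|\le\ep^{C'}$, (S) implies (C) if $C'$ is large enough. On $|u|\ge\ep^{C'}$, (C) implies (S) for any fixed $C'$. Finally, by Lemma~\ref{lem:quad}(b), a function that satisfies (S) on $\mathbb R$ and is supported in $[-2,2]$ has a Fourier transform bounded by
\begin{align}\label{eq:err}
\mathcal E(\xi)=2^{N^C}\exp\{-(\ep^C|\xi|)^{1/C}\}.
\end{align}

\begin{theorem}\label{thm:density}
For the eigenvalues \eqref{eq:inst}, the variable $\tau=\log(f/t_*)$ has on $[-\ep^7,\ep^7]$ a density of the form
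\begin{align}\label{eq:g}
g(v)=g_0(v)+c_*\,\mathbf 1_{v<0}\,\frac{v^{r-1}}{(r-1)!}\,\psi(v).
\end{align}
Here $g_0$ satisfies {\rm(S)}, and $\psi$ is holomorphic on $|v|\le\ep^3$ with $|\psi|\le3$ and $\psi(0)=1$. Moreover,
\[
c_*=c_N\,\mathcal N\,\{1+O(2^{-4N})\},
\]
where $c_N$ depends only on $N$ and $2^{-N^C}\le|c_N|\le2^{N^C}$.
\end{theorem}
\begin{proof}
We first find the density of $y=f-t_*$ on $|y|\le\ep^6$. For distinct $S,S'\in\mathcal S$ we have $e_S+e_{S'}\ge1$, so the functions $\chi(e_S/\ep^3)$ have disjoint supports. We split the uniform measure by these functions and by
\[
\Theta=1-\sum_{S\in\mathcal S}\chi(e_S/\ep^3).
\]

\emph{The part away from the solutions.} On $|y|\le\ep^6$ we may replace $\Theta$ by $\Theta_0=\Theta\,\chi(2y/\ep^4)$. Let $R_{ij}$ be the vector field on $V_{n,M}$ that rotates rows $i$ and $j$. It preserves the uniform measure, and $R_{ij}f=\pm2(a_i-a_j)P_{ij}$. We claim that
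\begin{align}\label{eq:grad}
\Lambda:=\sum_{i<j}(R_{ij}f)^2\ge\ep^{10}\quad\text{on the support of }\Theta_0.
\end{align}
Otherwise, at some point of the support, $|P_{ij}|\le\ep^3$ for all $i\le m$ and $j\ne i$. Since $P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$, each $P_{ii}$ with $i\le m$ is within $2M\ep^6$ of $0$ or $1$. Let $S$ consist of the indices for which it is near $1$. Then $|a_S-t_*|\le4M^2\ep^6+\ep^4/2<\ep^4$, so $S\in\mathcal S$. It follows that $e_S\le2M^2\ep^6<\ep^3/2$. Thus $\Theta$ vanishes near the point, which is a contradiction.

Define $\Theta_{k+1}=\sum_{i<j}R_{ij}(\Theta_kR_{ij}f/\Lambda)$. Integration by parts gives
\[
\E\,\phi^{(k)}(f)\Theta_0=(-1)^k\,\E\,\phi(f)\Theta_k
\]
for every test function $\phi$. The image of the measure weighted by $\Theta_0$ therefore has a smooth density, whose $k$th derivative is at most $\sup|\Theta_{k+1}|$ in modulus.

To bound $\Theta_k$, call a function \emph{moderate} if every product of $q$ fields $R_{ij}$ applied to it is bounded by $\gamma_q^C\ep^{-C(q+1)}$ on the support of $\Theta_0$. The entries of $P$ are moderate. The property is preserved by the product of two functions, by multiplication by a fixed power of $\ep$, and by sums of at most $1/\ep$ uniformly moderate terms. It is also preserved by composition with $\chi$ and by taking the reciprocal of a function that is at least $\ep^{10}$. Indeed, the chain rule of order $q$ has one term for each set partition of $\{1,\dots,q\}$, and there are at most $q^q$ of these.

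Hence $\Theta_0$ and $R_{ij}f/\Lambda$ are moderate. By the Leibniz rule, $\Theta_k$ is a sum of at most $M^{2k}(k+1)!$ terms. Each term is a product of $k+1$ of these functions carrying $k$ derivatives in total, and is bounded by $\{(k+2)/\ep\}^{C(2k+1)}$. This part of the density therefore satisfies (S).

\emph{The part near a solution.} Fix $S\in\mathcal S$. In \eqref{eq:morse}, use the variables $|a_j-a_i|^{1/2}Z_{ji}$, and introduce polar coordinates separately for the positive and the negative coefficients. Then
\[
Z=\sqrt\alpha\,Z_++\sqrt\beta\,Z_-,\qquad y=\alpha-\beta,\qquad e_S=\lambda_+\alpha+\lambda_-\beta,
\]
where $Z_\pm$ depend only on the directions and $\lambda_\pm=\|Z_\pm\|^2\in[1/2,\ep^{-2}]$.

Let $J(\alpha,\beta)$ be the average of $|I_n-Z^\top Z|^{-1/2}$ over the four choices of signs of $Z_+$ and $Z_-$. For complex $\alpha,\beta$ of modulus at most $\ep^2/8$, we have $\|Z\|^2\le1/4$. The series for $\log\det$ shows that $J$ is holomorphic there, with $|J|\le2$ and $J(0,0)=1$. Put
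\[
c_S=\frac{\Gamma_n(M/2)}{\Gamma_n(n/2)}\prod_{i\in S}\prod_{j\notin S}|a_j-a_i|^{-1/2}.
\]
By \eqref{eq:corner}, the contribution of $S$ to the density is the average over the directions of
\[
\frac{c_S}{\Gamma(r_+)\Gamma(r_-)}\int_{\max(0,-y)}^\infty(y+\beta)^{r_+-1}\beta^{r_--1}J(y+\beta,\beta)\,
\chi\!\left(\frac{\lambda_+(y+\beta)+\lambda_-\beta}{\ep^3}\right)d\beta.
\]

Because $r_+$ is an integer, the integrand is also defined for $y+\beta<0$. Write the integral as $\int_0^\infty-\mathbf 1_{y<0}\int_0^{-y}$. In the first integral only $\beta\le2\ep^3$ contributes. Cauchy's estimate and the bounds on $\chi$ show that it satisfies (S) as a function of $y$. In the second integral the cutoff equals $1$. The substitution $\beta=-y\theta$ turns its contribution into
\[
(-1)^{r_-+1}c_S\,\mathbf 1_{y<0}\,\frac{y^{r-1}}{(r-1)!}\,J_S(y).
\]
Here $J_S(y)$ is the average of $J((1-\theta)y,-\theta y)$ over the directions and over $\theta\sim\mathrm{Beta}(r_-,r_+)$.

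\emph{Summation.} For $S\in\mathcal S$, the factors $|a_j-a_i|$ with $j\le m$ are indexed by $(l,l')\in\{1,\dots,n\}^2$. Up to a factor $1+O(2^{-5N})$, they equal $\ep|4^l-4^{l'}|$ when $l\ne l'$ and $\ep^2$ when $l=l'$. To the same accuracy, the factors with $j>m$ equal $1$, and $t_*$ equals $n$. There are $O(N^2)$ factors. Hence
\[
c_*=(-1)^{r_-+1}t_*^r\sum_{S\in\mathcal S}c_S
\]
has the stated form. Since $c_S\le2^{N^C}$ and $\mathcal N\le2^N$, the sum of the smooth contributions satisfies (S).

Finally, substitute $y=t_*(e^v-1)$ and multiply by the Jacobian $t_*e^v$. This preserves (S), and $|v|\le\ep^7$ implies $|y|\le\ep^6$. We obtain \eqref{eq:g}, where $\psi$ is the average, with weights $c_S$, of
\[
e^v\{(e^v-1)/v\}^{r-1}J_S(t_*(e^v-1)).
\]
Each of these functions equals $1$ at $0$ and is bounded by $3$ on $|v|\le\ep^3$. If $\mathcal S$ is empty, take $\psi=1$.
\end{proof}

The count is thus encoded in the jump of $g^{(r-1)}$ at $0$. We next recover it from polynomially many values of the distribution function.

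\begin{theorem}\label{thm:red}
Let $h$ be piecewise Gevrey with a break point. There are a constant $C_0\ge3$ and an algorithm, using an oracle for $\LE(h)$, with the following properties. Given an instance of size $N$ and an integer $k\ge N$, it runs in time polynomial in $k$ and returns either $\mathcal N$ or ``fail''. It returns $\mathcal N$ whenever $\Xi_h(k)\ge(k2^N)^{C_0}$. All its queries satisfy
\begin{align}\label{eq:restr}
m=2n,\qquad\max_i\sigma_i/\min_i\sigma_i\le1+2^{-m}.
\end{align}
\end{theorem}
\begin{proof}
We use the eigenvalues \eqref{eq:inst}, which satisfy \eqref{eq:restr}. Put $\Phi(u)=\E H(u+\tau)$. By \eqref{eq:rep} with $x=e^u/t_*$, the oracle evaluates $A_{m,n}\Phi(u)$. The constant $A_{m,n}$ depends only on $N$ and $h$, and lies between $2^{-N^C}$ and $2^{N^C}$ by \eqref{eq:mu}.

\emph{Localization.} Choose a fixed power $\eta\le\ep^7$ of $\ep$ such that $g$ satisfies (C) on $[-\eta,\eta]$. Put $\kappa(v)=\chi(v/\eta)g(v)$, which satisfies (C) on $\mathbb R$. For $|u|\le\eta/4$ we have $\Phi=\Phi_1+\Phi_2$, where
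\[
\Phi_1(u)=\int H_0(u+v)\kappa(v)\,dv,\qquad\Phi_2(u)=\E\bigl[\{1-\chi(\tau/\eta)\}H(u+\tau)\bigr].
\]
In $\Phi_2$ we have $|u+\tau|\ge\eta/4$. We also have $u+\tau\le u_0$, because $\tau\le2^{-5N}$. Since $1$ is the smallest break point, \eqref{eq:pg} shows that $\Phi_2$ satisfies both (S) and (C) on $|u|\le\eta/4$.

The function $\Phi_1$ is defined on $\mathbb R$ and supported in $[-2,2]$. For $u\ne0$ and $\lambda$ near $1$,
\[
\Phi_1(\lambda u)=\lambda\int H_0(\lambda(u+v))\,\kappa(\lambda v)\,dv.
\]
Differentiate $j$ times at $\lambda=1$, using \eqref{eq:H0} and the bound (C) for $\kappa$. This shows that $\Phi_1$ satisfies (C). Consequently, $F(u)=\chi(4u/\eta)\Phi(u)$ satisfies (C), and
\[
F-\Phi_1=\chi(4u/\eta)\Phi_2-\{1-\chi(4u/\eta)\}\Phi_1
\]
satisfies (S) on $\mathbb R$ and is supported in $[-2,2]$.

\emph{A Fourier identity.} Put $\Psi(v)=v^{r-1}\psi(v)/(r-1)!$. By \eqref{eq:g}, in the sense of distributions,
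\[
\kappa^{(r)}=c_*\bigl\{-\delta_0+\mathbf 1_{v<0}\,\chi(v/\eta)\Psi^{(r)}(v)\bigr\}+\kappa_1,
\]
where $\kappa_1$ satisfies (S) and is supported in $[-\eta,\eta]$. Indeed, the terms containing a derivative of the cutoff vanish on $|v|\le\eta/2$. The $j$th Taylor coefficient of $\psi$ is at most $3\ep^{-3j}$ in modulus, and $\binom{r-1+j}{j}\le r^j$. Hence
\[
|\Psi^{(r)}(v)|\le\sum_{j\ge1}3\ep^{-3j}jr^j|v|^{j-1}\le12r\ep^{-3},\qquad|v|\le\eta.
\]
The second term in braces therefore has $L^1$ norm at most $\ep$. Since $\widehat\Phi_1(\xi)=\widehat H_0(\xi)\widehat\kappa(-\xi)$, Theorem~\ref{thm:density} and \eqref{eq:err} give
\begin{align}\label{eq:key}
I(\xi):=A_{m,n}(-\ii\xi)^r\widehat F(\xi)=Y(\xi)\,\mathcal N\,\{1+O(2^{-4N})\}+O(\mathcal E(\xi)),
\end{align}
where $Y(\xi)=-A_{m,n}c_N\widehat H_0(\xi)$. The factor $Y(\xi)$ is the same for all instances of size $N$.

\emph{Evaluation of $I(\xi)$.} Because $F$ satisfies (C), its restriction to any interval $\pm[2^{-i-1},2^{-i}]$, rescaled to $[0,1]$, satisfies the assumption of Lemma~\ref{lem:quad}(a) with $B=N^C$. The interval $|u|\le2^{-i}$ contributes at most $2^{N^C-i}$ to $\widehat F$. Thus the oracle gives $I(\xi)$ in time polynomial in $N$, the length of $\xi$ and the number of digits required. The frequency $\xi$ itself may be exponentially large.

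\emph{The algorithm.} Let $I_1$ be the function $I$ for the instance $w_0=0$, $w_1=\dots=w_N=1$, whose count is $1$. Choose an integer $C_1$ such that $|A_{m,n}c_N|2^{-2k-4}\ge2^{-k^{C_1}}$ for all $k\ge N$, and put $\Delta=2^{-k^{C_1}-6k}$. Then choose an integer $C_0\ge3$ so large that the last term of \eqref{eq:key} is at most $\Delta$ in modulus whenever $\xi\ge(k2^N)^{C_0}/2$. This is possible by \eqref{eq:err}, since $\ep=2^{-10N}$ and $N\le k$.

For each $\xi\in\mathcal G_k$ in this range, compute $I(\xi)$ and $I_1(\xi)$ within $\Delta$. Accept $\xi$ if the computed value of $I_1(\xi)$ has modulus at least $2^{5k}\Delta$. For an accepted $\xi$, \eqref{eq:key} gives $|Y(\xi)|\ge2^{4k}\Delta$. The quotient of the two computed values is then
\[
\mathcal N\{1+O(2^{-4N})\}+O(2^{-4N}).
\]
As $\mathcal N\le2^N$, rounding its real part gives $\mathcal N$. If no $\xi$ is accepted, return ``fail''.

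If $\Xi_h(k)\ge(k2^N)^{C_0}$, Lemma~\ref{lem:band}(c) supplies a node in the range with $|Y(\xi)|\ge2^{6k}\Delta$. This node is accepted.
\end{proof}

To cover arbitrarily weak break points, we use the following hypothesis.
\begin{quote}
(H) There is $\delta>0$ such that every algorithm counting the satisfying assignments of 3-CNF formulas has worst-case time at least $2^{\delta N'}$ on formulas with $N'$ clauses, for all sufficiently large $N'$.
\end{quote}
This is the almost-everywhere form of the counting exponential time hypothesis of Dell et al.~\cite{Dell}. It strengthens the usual form, which requires the lower bound only for infinitely many $N'$.

\begin{theorem}\label{thm:lower}
Let $h$ be piecewise Gevrey with a break point. The following statements hold even when $\LE(h)$ is restricted to inputs satisfying \eqref{eq:restr}.
\begin{enumerate}
\item[(a)] If $\Xi_h(k)\ge2^{k^c}$ for some $c>0$ and all large $k$, then $\LE(h)$ is \#P-hard.
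\item[(b)] Assume {\rm(H)}. If $\LE(h)$ can be solved in time $\mathcal T(L)$, where $\mathcal T\ge1$ is nondecreasing, then $\Xi_h(k)\le\{k\,\mathcal T(k^C)\}^C$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{thm:red} with $k$ a sufficiently large fixed power of $N$.

For (b), consider the following counting algorithm. Convert a formula with $N'$ clauses into an instance of size $N=16N'$. Run the algorithm of Theorem~\ref{thm:red} with the parameters $N,N+1,\dots$ until it returns a count. Interleave this with exhaustive enumeration, so that the procedure always halts. Its answer is always correct.

Fix a large $k$, and let $N'$ be the largest nonnegative integer with $(k2^{16N'})^{C_0}\le\Xi_h(k)$. If there is none, or if $N'$ is below the threshold in (H) for this algorithm, then $\Xi_h(k)=O(k^{C_0})$ and we are done. Otherwise, Lemma~\ref{lem:band}(a) gives $16N'\le k$. On every formula with $N'$ clauses, the procedure then stops by the time its parameter reaches $k$. Hence (H) gives $2^{\delta N'}\le k^C\mathcal T(k^C)$. By maximality, $\Xi_h(k)<(k2^{16(N'+1)})^{C_0}$, and the claim follows.
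\end{proof}

\begin{corollary}\label{cor:dich}
Assume {\rm(H)}, and let $h$ be efficiently computable and piecewise Gevrey. Then $\LE(h)$ can be solved in polynomial time if and only if $h$ is a Gevrey generator.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. If $h$ has a break point, a polynomial-time algorithm would make $\Xi_h$ polynomially bounded by Theorem~\ref{thm:lower}(b). This contradicts Lemma~\ref{lem:band}(b).
\end{proof}

Corollary~\ref{cor:dich} does not classify generators that violate \eqref{eq:pg}, such as those with infinitely many break points. Theorem~\ref{thm:alg} does not require \eqref{eq:pg}.

\section{Examples of elliptical models}\label{sec:ex}
We begin with the two families considered numerically in~\cite{SSH}. Their generators are
\[
h(t)=(1+t/\rho)^{-(mn+\rho)/2}\qquad\text{and}\qquad h(t)=t^{q-1}\exp(-\theta t^\beta),
\]
where $\rho,\theta,\beta>0$ and $2q+mn>2$. The Kotz type I model has $\beta=1$.

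\begin{corollary}
Under the matrix-variate $t$ and Kotz-type models with fixed rational parameters, $\LE(h)$ can be solved in polynomial time, for all admissible $m,n$ and every $\Sigma$.
\end{corollary}
\begin{proof}
With $a=(d+q-1)/\beta$, the two functions $\varphi$ are
\[
\rho^{-\ii\xi}\,\frac{\Gamma(d-\ii\xi)\Gamma(\rho/2+\ii\xi)}{\Gamma(d)\Gamma(\rho/2)}
\qquad\text{and}\qquad
\theta^{\ii\xi/\beta}\,\frac{\Gamma(a-\ii\xi/\beta)}{\Gamma(a)}.
\]
Since $2d$ is an integer, $a$ is bounded below by a positive constant. The gamma values can be computed by applying Lemma~\ref{lem:quad}(a) to a truncation of $\Gamma(z)=\int\exp(zu-e^u)du$. The same formulas give the moments $\E T^{\pm1/B}$. Together with \eqref{eq:gamma}, they show that \eqref{eq:BK} holds with $B=O(d)$ and $K=O(d+b)$. Now apply Theorem~\ref{thm:alg}.
\end{proof}

Next we consider break points of finite order. We read $(1-t)_+^0$ as $\mathbf 1_{t<1}$.

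\begin{corollary}\label{cor:alg}
Let $h$ be piecewise Gevrey with no break point in $(0,1)$. Suppose that near $t=1$,
\[
h(t)=h_1(t)+(1-t)_+^\nu h_2(t),
\]
where $\nu\ge0$, the functions $h_1$ and $h_2$ are analytic, and $h_2(1)\ne0$. Then $\LE(h)$ is \#P-hard, even under \eqref{eq:restr}.
\end{corollary}
\begin{proof}
The point $1$ is a break point. Up to a smooth function of compact support, $H_0(u)$ equals $(-u)_+^\nu\phi(u)$, where $\phi$ is smooth with compact support and $\phi(0)\ne0$. The endpoint expansion of Fourier integrals (Erd\'elyi~\cite[Section 2.8]{Er}) gives
\[
|\widehat H_0(\xi)|\sim\Gamma(\nu+1)|\phi(0)|\,\xi^{-\nu-1},\qquad\xi\to\infty.
\]
Thus $\Xi_h(k)\ge2^{k/(\nu+2)}$ for large $k$, and Theorem~\ref{thm:lower}(a) applies.
\end{proof}

Corollary~\ref{cor:alg} covers the Pearson type II generators $(1-t)_+^\nu$ with $\nu\ge0$, including the uniform distribution on an ellipsoid. It covers the truncated normal generator $e^{-t/2}\mathbf 1_{t<1}$. With $\nu=2$, it also covers the Huber generator, which equals $e^{-t/2}$ for $t\le1$ and $e^{1/2-\sqrt t}$ for $t\ge1$. Hardness therefore does not require bounded support. In each case \eqref{eq:pg} follows from Cauchy's estimate.

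Finally, smooth generators occur on both sides.

\begin{corollary}
Let $h_{\mathrm a}(t)=\exp\{-1/(1-t)\}$ and $h_{\mathrm b}(t)=\exp\{-\log^2(1-t)\}$ for $t<1$, and let both vanish for $t\ge1$. Both generators are $C^\infty$. The problem $\LE(h_{\mathrm a})$ can be solved in polynomial time, whereas $\LE(h_{\mathrm b})$ is \#P-hard.
\end{corollary}
\begin{proof}
Both expressions are holomorphic and bounded on $|t|<1$, so \eqref{eq:pg} holds with $\mathcal B=\{1\}$. All their derivatives tend to $0$ as $t\uparrow1$. The function $h_{\mathrm a}$ is the standard flat function of Gevrey order two, and Theorem~\ref{thm:upper} applies to it.

Define $H_0$ and the bandwidth for $h_{\mathrm b}$ at $t=1$ as in Section~\ref{sec:gen}. Put $a=k^{1/3}$, $\zeta=e^{-2a}$ and $j=\lceil6a\rceil$, and suppose that $\Xi_{h_{\mathrm b}}(k)\le e^a$. Since $H_0$ vanishes on $[0,\infty)$, its $j$th forward difference with step $\zeta$ at $-\zeta$ equals $\pm H_0(-\zeta)$. Also, $\widehat H_0$ decreases rapidly, so $|\widehat H_0|^{1/2}$ is integrable. For large $k$, Fourier inversion gives
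\[
e^{-5a^2}\le H_0(-\zeta)\le\int\min(2,\zeta|\xi|)^j|\widehat H_0(\xi)|\,d\xi\le Ce^{-aj}+C2^{j-k/2},
\]
where we split the integral at $|\xi|=e^a$. This is impossible for large $k$. Hence $\Xi_{h_{\mathrm b}}(k)>\exp(k^{1/3})$ for all large $k$. By Lemma~\ref{lem:quad}(b), $t=1$ is a break point, and Theorem~\ref{thm:lower}(a) applies.
\end{proof}

\end{document}
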